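\documentclass[journal,draftcls,onecolumn,oneside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,bm}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\boldsymbol{\mathcal{G}}}
\newcommand{\FF}{\boldsymbol{\mathcal{F}}}
\newtheorem{Def}{\textbf{Definition}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newtheorem{Proposition}{\textbf{Proposition}}

\begin{document}
\title{Nonlinear Stable Embedding of Grassmann Manifold: Rigidity and Dimension Bounds for the Product of Principal Sines}
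\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive Sensing lowers the dimension of signals while retaining their geometry. For signals that are linear subspaces, Shi, Zhang, Li and Wang showed that a Gaussian matrix retains the product of principal sines up to a common scale factor. We ask how far the ambient dimension can be lowered by an arbitrary map, which may be nonlinear and may depend on the data. Consider $L$ real subspaces of dimension $k$, possibly intersecting, that are mapped to subspaces of the same dimension with logarithmic error $0<\varepsilon\le k/100$. We prove that the optimal worst-case dimension is $\Theta(k+k\varepsilon^{-2}\log L)$ whenever $L\ge(2^k/\varepsilon)^C$, where $C$ is an absolute constant. In this range no map improves on a Gaussian matrix by more than a constant factor. The proof rests on a finite rigidity theorem: every family of subspaces with integer bases has an extension of controlled size on which preserving intersections forces linearity, up to duality. For $L\ge(k/\varepsilon)^3$, a different argument determines the optimal dimension within a factor $O(\log 2k)$. For $L\le\binom k2+1$, in contrast, a nonlinear map into dimension $2k$ achieves zero error. Finally, suppose that the dimension of the subspaces may change and that the geometric mean of the principal sines is to be kept, up to scale, within a fixed small error. Then the optimal ambient dimension is $\Theta(\min\{\sqrt L,\,k+\sqrt{\log L}\})$ for all $k\ge1$ and $L\ge2$.
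\end{abstract}
\begin{IEEEkeywords}
stable embedding, Grassmann manifold, principal angle, nonlinear dimension reduction, lower bound
\end{IEEEkeywords}

\section{Introduction}

Much of Compressive Sensing (CS) rests on one geometric fact: a random matrix with few rows nearly preserves the distances within a signal set of low complexity. The Restricted Isometry Property \cite{CT} expresses this for sparse vectors, and its extension in \cite{BD} does so for unions of subspaces. For $L$ arbitrary vectors it is the Johnson--Lindenstrauss lemma \cite{JL}, which achieves relative error $\varepsilon$ in dimension $O(\varepsilon^{-2}\log L)$.

For vectors we also know that nothing does substantially better. Larsen and Nelson proved a matching lower bound, first against linear maps \cite{LN16} and then against all maps \cite{LN17}, provided that $\varepsilon$ is not too small in terms of $L$. The remaining range is treated in \cite{AK} and \cite{Jain}.

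Shi, Zhang, Li and Wang \cite{SZLW} studied stable embedding when each signal is itself a $k$-dimensional subspace, that is, a point on a Grassmann manifold. They measured the separation of two subspaces by the product of their principal sines \cite{MB}. This quantity also governs pairwise error probabilities at low noise in noncoherent communication \cite{HM} and in subspace classification \cite{HQC}. They showed that a Gaussian matrix preserves it among $L$ disjoint subspaces, within a factor $e^{\pm\varepsilon}$ and up to a common scale. Their sufficient number of rows is $O(k\varepsilon^{-2}(\log L+k^2\log(ek/\varepsilon)))$, with a constant depending on the separation of the subspaces. A direct union bound in their concentration argument gives $O(k+k\varepsilon^{-2}\log L)$; see Proposition \ref{Gauss}. Related upper bounds are known for volumes of simplices \cite{Magen}\cite{MZ}, for the projection distance \cite{LLG}, and for the individual principal angles \cite{JLG}.

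These results leave open whether $k\varepsilon^{-2}\log L$ is the cost of the problem or only the cost of linear measurement. The Euclidean lower bounds do not decide this. For $k\ge2$ the product of principal sines is not a metric, and it vanishes whenever two subspaces share a line. A map that preserves it need not preserve any single angle, since it may trade $k$ moderate angles for one very small angle. We know of no earlier nontrivial lower bound against such maps for $k\ge2$.

This paper makes three contributions. First, we prove that $\Theta(k+k\varepsilon^{-2}\log L)$ is the optimal dimension among all maps that keep the subspace dimension, provided that $\varepsilon\le k/100$ and $L\ge(2^k/\varepsilon)^C$. Families of size exponential in $k$ are the usual ones in CS, where the sparse model has $L=\binom Nk$. The main tool is a linearization theorem, which is a finite and quantitative counterpart of the theorems of Chow \cite{Chow} and of Blunck and Havlicek \cite{BH} on bijections of an entire Grassmannian.

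Second, we treat smaller families. A polynomial argument gives the same lower bound within a factor $O(\log 2k)$ as soon as $L\ge(k/\varepsilon)^3$. We have not removed this factor. Some condition on $L$ is necessary, because any $\binom k2+1$ subspaces can be mapped into $\R^{2k}$ with no error other than the common scale.

Third, we allow the map to change the dimension of the subspaces, and compare geometric means of principal sines. At fixed small error we determine the order of the optimal ambient dimension for all $k$ and $L$. For fixed $k$ it grows like $\sqrt{\log L}$.

We write vectors as $\bm x$, matrices as $\bm X$, subspaces as $\X$, and finite families of subspaces as $\GG$. All spaces are real and $\log$ is the natural logarithm. The span of a set $S$ of vectors is $\langle S\rangle$, and $\HH\ominus\X$ is the orthogonal complement of $\X$ inside $\HH$. Two subspaces are \emph{disjoint} if they meet only in $0$. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

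Section II collects background, and Section III states and discusses the results. Section IV proves them from four lemmas, whose proofs are in the appendices.

\section{Preliminary Background}

\subsection{Volumes and Principal Sines in the Grassmann Manifold}

Let $\Gr(k,N)$ be the set of $k$-dimensional subspaces of $\R^N$, and put $\Vol(\bm X)=\sqrt{\det(\bm X^T\bm X)}$. If $\X,\Y\in\Gr(k,N)$ have bases $\bm X,\bm Y$ and principal angles $\theta_1,\dots,\theta_k$, then \cite{MB}
\begin{equation}\label{sigma}
\sigma(\X,\Y):=\prod_{i=1}^k\sin\theta_i=\frac{\Vol([\bm X,\bm Y])}{\Vol(\bm X)\Vol(\bm Y)} .
\end{equation}
Thus $\sigma$ is continuous, and it is positive exactly on disjoint pairs. For a matrix $\bm\Phi$, the ratio $J_{\bm\Phi}(\X)=\Vol(\bm\Phi\bm X)/\Vol(\bm X)$ does not depend on the basis. If $\X,\Y$ are disjoint and $\bm\Phi$ is injective on each of them, then
\begin{equation}\label{ratio}
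\frac{\sigma(\bm\Phi\X,\bm\Phi\Y)}{\sigma(\X,\Y)}=\frac{J_{\bm\Phi}(\X+\Y)}{J_{\bm\Phi}(\X)J_{\bm\Phi}(\Y)} .
\end{equation}
By (\ref{sigma}), $\sigma$ is multiplicative under orthogonal direct sums of pairs. In particular,
\begin{equation}\label{tensor}
\sigma(\X\otimes\R^p,\Y\otimes\R^p)=\sigma(\X,\Y)^p .
\end{equation}
If $\X,\Y$ lie in a space $\HH$ of dimension $2k$, then
\begin{equation}\label{dual}
\sigma(\HH\ominus\X,\HH\ominus\Y)=\sigma(\X,\Y),
\end{equation}
because the two sides are the absolute values of complementary minors of an orthogonal matrix.

The exterior product of a basis of $\X$ is called a \emph{Pl\"ucker vector} of $\X$. If $\bm\xi$ is such a vector, then $\X=\{\bm v:\bm v\wedge\bm\xi=0\}$. Two subspaces are disjoint if and only if the exterior product of their Pl\"ucker vectors is nonzero.

On subspaces of equal dimension, $\dist(\X,\Y)=\dim\X-\dim(\X\cap\Y)$ is a metric, and it is unchanged by taking orthogonal complements. Subspaces at distance one are called \emph{adjacent}.

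\subsection{Stable Embedding via Gaussian Matrices}

The following upper bound is our benchmark. It is obtained from the method of \cite[Lemma 1]{SZLW}, and we do not regard it as new. Appendix \ref{AppG} contains the short proof.

\begin{Proposition}\label{Gauss}
Let $\GG\subset\Gr(k,N)$ have at most $L$ members, let $0<\varepsilon\le k$ and $t>0$, and let
\[
M\ge\max\{4k,\;144k\varepsilon^{-2}(\log(2L^2)+t)\}.
\]
There is a number $A$, depending only on $k$ and $M$, with $|A|\le2k^2/M$ and the following property. If $\bm\Phi\in\R^{M\times N}$ has independent standard Gaussian entries, then with probability at least $1-e^{-t}$,
\[
e^{A-\varepsilon}\sigma(\X,\Y)\le\sigma(\bm\Phi\X,\bm\Phi\Y)\le e^{A+\varepsilon}\sigma(\X,\Y)\qquad\text{for all }\X,\Y\in\GG .
\]
\end{Proposition}

\subsection{Nets for Semialgebraic Sets}

We use two standard facts about the Vapnik--Chervonenkis (VC) dimension.

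1) Let a class of sets be indexed by $p$ real parameters. Suppose that membership is decided by a fixed Boolean combination of $s$ polynomial inequalities, each of degree at most $\Delta$ in the point and the parameters. Then the class has VC dimension at most $2p\log_2(8e\Delta s)$ \cite{GJ}.

2) Let a class of subsets of a finite probability space have VC dimension at most $v$, where $v\ge1$, and let $0<q\le1/2$. Then some set of at most $C(v/q)\log(1/q)$ points meets every member of probability at least $q$ \cite{HW}\cite{BEHW}.

\section{Main Results}

\subsection{Formulating Stable Embedding via Arbitrary Maps}

\begin{Def}\label{DefEmb}
Let $\GG\subset\Gr(k,N)$ be finite. A map $f:\GG\to\Gr(r,M)$ is an \emph{$\varepsilon$-stable embedding} if there is a number $A\in\R$, called the \emph{bias}, such that
\begin{equation}\label{emb}
e^{A-\varepsilon}\sigma(\X,\Y)\le\sigma(f(\X),f(\Y))^{k/r}\le e^{A+\varepsilon}\sigma(\X,\Y)\qquad\text{for all }\X,\Y\in\GG .
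\end{equation}
\end{Def}

The main case is $r=k$, where (\ref{emb}) is the property established for Gaussian matrices in \cite[Theorem 2]{SZLW}. For general $r$, it says that the geometric mean of the principal sines is preserved within $e^{\pm\varepsilon/k}$, up to a common scale. Nothing else is assumed about $f$, and both $f$ and $A$ may depend on $\GG$.

\begin{Def}
For $L\ge2$, let $M^*(k,L,\varepsilon)$ be the least $M$ such that, for every $N$, every family of at most $L$ points of $\Gr(k,N)$ has an $\varepsilon$-stable embedding into $\Gr(k,M)$. Define $M^*_0(k,L,\varepsilon)$ in the same way with the bias required to be $0$. Let $M^*_{\rm free}(k,L,\varepsilon)$ be the least $M$ for which there is an $r$ such that all these families have $\varepsilon$-stable embeddings into $\Gr(r,M)$.
\end{Def}

Disjoint subspaces must have disjoint images, so $M\ge2r$ is always necessary.

\subsection{The Optimal Dimension for Large Families}

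\begin{Theorem}\label{Main}
There are absolute constants $c,C>0$ such that, for all $k\ge1$, $0<\varepsilon\le k/100$ and $L\ge(2^k/\varepsilon)^C$,
\begin{equation}\label{mainbd}
c\Big(k+\frac{k\log L}{\varepsilon^2}\Big)\le M^*(k,L,\varepsilon)\le C\Big(k+\frac{k\log L}{\varepsilon^2}\Big).
\end{equation}
\end{Theorem}

The content of Theorem \ref{Main} is the lower bound. We add three comments.

1) The upper bound is attained by a Gaussian matrix, which is linear and independent of the data. In the stated range, dropping both restrictions saves only a constant factor in the worst case.

2) For $k\ge2$ our hard family contains intersecting pairs. Suppose that the bias is confined to a bounded interval, which may depend on $k,L,\varepsilon,M$ but not on the family. Then the hard family can be taken pairwise disjoint, as shown at the end of Section \ref{SecMain}. This covers the setting of \cite[Theorem 2]{SZLW}.

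3) If $\sqrt k\le\varepsilon\le k/100$, then (\ref{mainbd}) holds for every $L\ge2$, after a change of constants. Indeed, for $L$ below the threshold we have $k\varepsilon^{-2}\log L=O(k)$, and the bound $M^*\ge2k$ suffices.

When no scale factor is allowed and the error is fixed, the condition on $L$ also disappears.

\begin{Corollary}\label{Unbiased}
Under the assumptions of Theorem \ref{Main},
\[
M_0^*(k,L,\varepsilon)=\Theta\big(k^2/\varepsilon+k\varepsilon^{-2}\log L\big).
\]
For every fixed $0<\varepsilon\le1/100$, and for all $k\ge1$ and $L\ge2$,
\[
M_0^*(k,L,\varepsilon)=\Theta\big(\min\{kL,\;k^2+k\log L\}\big),
\]
with constants depending only on $\varepsilon$. Both statements remain true if only pairwise disjoint families are admitted.
\end{Corollary}

\subsection{Linearization of Maps that Preserve Intersections}

Call $f:\GG\to\Gr(k,M)$ \emph{incidence preserving} if $f(\X)$ and $f(\Y)$ are disjoint exactly when $\X$ and $\Y$ are. Every stable embedding into $\Gr(k,M)$ has this property, whatever its error and bias.

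\begin{Theorem}\label{Linear}
Let $k\ge2$. Let $\FF\subset\Gr(k,N)$ have at most $K$ members, each with a basis whose entries are integers of absolute value at most $K$. Regard $\R^N$ as a coordinate subspace of $\R^{N+2k+2}$. There is a family $\GG$ with
\[
\FF\subset\GG\subset\Gr(k,N+2k+2),\qquad|\GG|\le(2^kNK)^C,
\]
that has the following property. For every $M$ and every incidence preserving $f:\GG\to\Gr(k,M)$, there is a matrix $\bm\Phi\in\R^{M\times N}$ such that either
\begin{enumerate}
\item[(a)] $f(\X)=\bm\Phi\X$ for all $\X\in\FF$, or
\item[(b)] all values of $f$ lie in one $2k$-dimensional space $\HH$, and $\HH\ominus f(\X)=\bm\Phi\X$ for all $\X\in\FF$.
\end{enumerate}
\end{Theorem}

The classical results \cite{Chow}\cite{BH} concern bijections defined on a whole Grassmannian. Here the domain is finite, the target dimension is arbitrary, and the size of $\GG$ is polynomial in $2^k$, $N$ and $K$. Consequently, passing from $\FF$ to $\GG$ preserves the order of the logarithm of the family size when $|\FF|\ge(2^kNK)^c$. This is what turns a lower bound for matrices into a lower bound for all maps.

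\subsection{Families of Polynomial Size}

\begin{Theorem}\label{Poly}
Let $k,r\ge1$, $L\ge2$, $0<\delta\le1/100$ and $\varepsilon=k\delta$. Suppose that every family of at most $L$ pairwise disjoint $k$-dimensional subspaces has an $\varepsilon$-stable embedding into $\Gr(r,M)$. Then
\begin{equation}\label{polybd}
rM\ge c\,\frac{\min\{L,\;\delta^{-2}\log(2+\delta^2L)\}}{\log(2\min\{r,1/\delta\})}.
\end{equation}
In particular, if $L\ge(k/\varepsilon)^3$, then $M^*(k,L,\varepsilon)\ge ck\varepsilon^{-2}\log L/\log(2k)$.
\end{Theorem}

The hard families in Theorem \ref{Poly} are disjoint, and the bias is unrestricted. The numerator in (\ref{polybd}) is the Euclidean bound of \cite{LN17}\cite{AK} at error $\delta$. The left side is, within a factor of two, the dimension $r(M-r)$ of the target manifold.

For still smaller families the dependence on $\varepsilon$ vanishes altogether.

\begin{Theorem}\label{Univ}
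Let $2\le L\le\binom k2+1$, and let $d_{ij}$, $1\le i<j\le L$, be arbitrary nonnegative numbers. There are $\X_1,\dots,\X_L\in\Gr(k,2k)$ and $\lambda>0$ with $\sigma(\X_i,\X_j)=\lambda d_{ij}$ for all $i<j$. Hence $M^*(k,L,\varepsilon)=2k$ for every $\varepsilon\ge0$.
\end{Theorem}

Letting $\delta\to0$ in Theorem \ref{Poly} gives $M^*(k,L,0)\ge cL/(k\log2k)$. The range of $L$ in Theorem \ref{Univ} is therefore optimal within a factor $O(\log2k)$.

\subsection{Effect of Changing the Dimension of the Subspaces}

\begin{Theorem}\label{Free}
For all $k\ge1$, $L\ge2$ and $0<\delta\le1/100$,
\[
c\min\big\{\sqrt L,\;k+\sqrt{\log L}\big\}\le M^*_{\rm free}(k,L,k\delta)\le C\min\big\{\sqrt L,\;k+\delta^{-1}\sqrt{\log L}\big\}.
\]
\end{Theorem}

For fixed $\delta$ the two sides have the same order. For comparison, Proposition \ref{Gauss} and Theorem \ref{Poly} give $M^*(k,L,k\delta)=\Theta(k+k^{-1}\log L)$ at fixed $\delta$. So for fixed $k$, enlarging the subspaces lowers the ambient dimension from order $\log L$ to order $\sqrt{\log L}$. When $L\ge\delta^{-3}$, inequality (\ref{polybd}) and $M\ge2r$ show that the factor $\delta^{-1}$ is optimal up to $O(\sqrt{\log(1/\delta)})$.

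\section{Proof of the Main Theorems}

\subsection{Proof of Theorem \ref{Linear}}

We recover from $f$ first adjacency, then a map on lines, and finally a matrix. For a linearly independent set $B$ with $|B|\ge2k$, let $\GG(B)$ consist of the subspaces
\begin{align*}
&\langle S\rangle, && S\subset B,\ |S|=k,\\
&\langle R,\bm x+\bm y\rangle, && R\subset B,\ |R|=k-1,\ \bm x,\bm y\in B\setminus R,\ \bm x\ne\bm y .
\end{align*}

\subsubsection{Step 1. From Intersections to Adjacency}

Knowing that two images intersect does not tell us the dimension of their intersection. To recover it, we use the exterior algebra argument of Lov\'asz \cite{Lovasz} in the case where its dimension count is tight.

\begin{Lemma}\label{Pencil}
Let $k\ge2$, and let $f:\GG(B)\to\Gr(k,M)$ be incidence preserving. For $R,\bm x,\bm y$ as above, $f\langle R,\bm x\rangle$ and $f\langle R,\bm y\rangle$ are adjacent, and their sum contains $f\langle R,\bm x+\bm y\rangle$.
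\end{Lemma}
Proof of Lemma \ref{Pencil}: See Appendix \ref{AppP}.

\subsubsection{Step 2. From Adjacency to Lines}

Call two sets of equal size adjacent if they differ by exchanging one element. The next lemma is a case of Pankov's description of Johnson graphs inside Grassmann graphs \cite{Pankov}. We prove it in the form that we need.

\begin{Lemma}\label{Johnson}
Let $k\ge2$, and let $B$ be a finite set with $|B|\ge2k$. Assign $\U_S\in\Gr(k,M)$ to each $k$-subset $S$ of $B$, so that adjacent sets receive adjacent subspaces and disjoint sets receive disjoint subspaces. Then the assignment has one of two types.
\begin{enumerate}
\item[(I)] There are lines $\ell_x$, $x\in B$, with $\U_S=\sum_{x\in S}\ell_x$ for all $S$.
\item[(II)] All $\U_S$ lie in a $2k$-dimensional space $\HH$, and $S\mapsto\HH\ominus\U_S$ has type (I).
\end{enumerate}
The type is unique, and it is unchanged by restriction to a subset of $B$ of size $2k$.
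\end{Lemma}
Proof of Lemma \ref{Johnson}: See Appendix \ref{AppJ}.

We now construct $\GG$. Denote the standard basis of $\R^{N+2k+2}$ by $\bm e_1,\dots,\bm e_N,\bm o,\bm o'$ together with a set $Z$ of $2k$ further vectors. Call a vector \emph{short} if it is a signed sum of one, two or three distinct elements of $E=\{\bm e_1,\dots,\bm e_N,\bm o,\bm o'\}$. For each vector $\bm v$ in the given bases of the members of $\FF$, choose a lattice path $\bm v_0=0,\bm v_1,\dots,\bm v_m=\bm v$ with steps $\pm\bm e_i$ and $m\le NK$. Let $V$ consist of the short vectors and all the vectors
\[
\pm\bm v,\qquad\pm(\bm o+\bm v_t),\qquad\pm(\bm o'+\bm v_t).
\]
A \emph{frame} is a set $Z\cup W$, where $W$ is either an independent subset of $V$ of size at most three or the given basis of a member of $\FF$. Let $\GG$ be the union of $\GG(B)$ over all frames $B$. We have $|V|\le C(N^3+kNK^2)$, and each frame has at most $3k+1$ elements. Hence $|\GG|\le(2^kNK)^C$.

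Let $f$ be incidence preserving on $\GG$. By Lemmas \ref{Pencil} and \ref{Johnson}, the assignment $S\mapsto f\langle S\rangle$ has the same type on every frame, namely its type on $Z$. Suppose that this is type (II). The space $\HH$ is then the same for all frames, since it equals $f\langle S\rangle+f\langle Z\setminus S\rangle$ for any $k$-subset $S$ of $Z$. By Lemma \ref{Pencil} it contains all values of $f$. The map $\HH\ominus f$ is incidence preserving by (\ref{dual}), and it has type (I). It therefore suffices to prove (a) for maps of type (I).

In type (I), each frame $B$ provides lines $\ell_{\bm x}$, $\bm x\in B$. Any $2k$ of them are independent, because disjoint $k$-subsets have disjoint images. Choosing disjoint $(k-1)$-subsets $R,R'$ of $Z\setminus\{\bm x\}$, we get
\[
\ell_{\bm x}=f\langle R,\bm x\rangle\cap f\langle R',\bm x\rangle .
\]
So $\ell_{\bm x}$ does not depend on the frame, and $\ell_{-\bm x}=\ell_{\bm x}$ for $\bm x\in V$. These lines have two properties.
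\begin{enumerate}
\item[(P1)] Two or three independent vectors of $V$ have independent lines.
\item[(P2)] If $\bm x,\bm y\in V$ are independent and $\bm x+\bm y\in V$, then $\ell_{\bm x+\bm y}\subset\ell_{\bm x}+\ell_{\bm y}$.
\end{enumerate}
Property (P1) holds because the vectors lie in a common frame. For (P2), Lemma \ref{Pencil} in the frame $Z\cup\{\bm x,\bm y\}$ gives
\[
\ell_{\bm x+\bm y}\subset f\langle R,\bm x+\bm y\rangle\subset\ell_{\bm x}+\ell_{\bm y}+\sum_{\bm z\in R}\ell_{\bm z},
\]
and the same holds for $R'$. The $2k$ lines indexed by $R\cup R'\cup\{\bm x,\bm y\}$ are independent, so intersecting the two inclusions proves (P2).

\subsubsection{Step 3. From Lines to a Matrix}

This step is a ruler construction in the manner of von Staudt; see \cite{RG}. Choose a nonzero vector $\bm\Phi\bm o\in\ell_{\bm o}$. For $\bm b\in E\setminus\{\bm o\}$, properties (P1) and (P2) give a unique nonzero $\bm\Phi\bm b\in\ell_{\bm b}$ with $\bm\Phi\bm o+\bm\Phi\bm b\in\ell_{\bm o+\bm b}$. Extend $\bm\Phi$ linearly to $\langle E\rangle$, and call $\bm x\in V$ \emph{good} if $\bm\Phi\bm x$ spans $\ell_{\bm x}$. The elements of $E$ and the vectors $\bm o+\bm b$ are good, and negatives of good vectors are good.

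We use the following rule. Suppose that $\bm w\in V$ satisfies
\begin{equation}\label{rule}
\bm w=\bm x+\bm y=\bm x'+\bm y',
\end{equation}
where $\bm x,\bm y,\bm x',\bm y'$ are good and $\bm x,\bm y,\bm x'$ are independent. Then $\bm w$ is good. Indeed, $\bm x',\bm y'$ are also independent, and by (P1) the planes $\ell_{\bm x}+\ell_{\bm y}$ and $\ell_{\bm x'}+\ell_{\bm y'}$ are distinct. Both contain $\ell_{\bm w}$ by (P2), and both contain the nonzero vector $\bm\Phi\bm w$.

Let $\bm a,\bm b,\bm c$ be three distinct elements of $E$ taken with arbitrary signs, and suppose that $\bm a+\bm b$ and $\bm a+\bm c$ are good. The identities
\begin{align*}
\bm b+(-\bm c)&=(\bm a+\bm b)+(-\bm a-\bm c),\\
(\bm a+\bm b)+\bm c&=(\bm a+\bm c)+\bm b,\\
\bm b+\bm c&=(\bm a+\bm b+\bm c)+(-\bm a)
\end{align*}
have the form (\ref{rule}). They show in turn that $\bm b-\bm c$, $\bm a+\bm b+\bm c$ and $\bm b+\bm c$ are good. With $\bm a=\bm o$, we find that $\bm b\pm\bm c$ is good for distinct $\bm b,\bm c\in E\setminus\{\bm o\}$. Since $\bm c+\bm o$ and $\bm c+\bm b$ are now good, so is $\bm o-\bm b$. Thus all short vectors with two terms are good, and then so are those with three terms.

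Next we follow each lattice path. If $\bm o+\bm v_t$ and $\bm o'+\bm v_t$ are good and $\bm e=\bm v_{t+1}-\bm v_t$, then
\[
\bm o+\bm v_{t+1}=(\bm o+\bm v_t)+\bm e=(\bm o'+\bm v_t)+(\bm o-\bm o'+\bm e)
\]
is good. By symmetry, so is $\bm o'+\bm v_{t+1}$. At the end of the path,
\[
\bm v=(\bm o+\bm v)+(-\bm o)=(\bm o'+\bm v)+(-\bm o')
\]
is good. Hence, if $\X\in\FF$ has the given basis $W$, then $f(\X)=\sum_{\bm v\in W}\ell_{\bm v}=\bm\Phi\X$. Restricting $\bm\Phi$ to $\R^N$ proves Theorem \ref{Linear}.

\subsection{Proof of Theorem \ref{Main}}\label{SecMain}

The upper bound is Proposition \ref{Gauss}. For $k=1$ the lower bound follows from Theorem \ref{Poly}, which is proved independently below. Let $k\ge2$.

\subsubsection{Step 1. An Integer Family that Defeats All Matrices}

As in \cite{LN16}, we use random test objects against all matrices at once. Theorem \ref{Linear} requires in addition that their entries be bounded integers.

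\begin{Lemma}\label{Hard}
Let $M\ge2k$ and $0<\varepsilon\le k/100$. For some $K\le(Me^{M\varepsilon^2/k})^C$, there is a family $\FF_0\subset\Gr(k,8M)$ of at most $K$ subspaces, with integer bases whose entries are bounded in absolute value by $K$, such that no matrix $\bm\Phi\in\R^{M\times8M}$ and no $a>0$ satisfy
\[
a\le J_{\bm\Phi}(\X)\le ae^{4\varepsilon}\qquad\text{for all }\X\in\FF_0 .
\]
\end{Lemma}
Proof of Lemma \ref{Hard}: See Appendix \ref{AppH}.

\subsubsection{Step 2. From Volumes to Principal Sines}

Add $k$ new coordinate vectors $\bm u_1,\dots,\bm u_k$, and let $\X_0$ be their span. For $\X\in\FF_0$ with integer basis $\bm x_1,\dots,\bm x_k$, put $\X^+=\langle\bm x_1+\bm u_1,\dots,\bm x_k+\bm u_k\rangle$. Let $\FF$ consist of $\X_0$ and all these $\X$ and $\X^+$. Let $\GG$ be the extension of $\FF$ given by Theorem \ref{Linear}. For an absolute constant $C_1$,
\begin{equation}\label{size}
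|\GG|\le\big(2^kMe^{M\varepsilon^2/k}\big)^{C_1}.
\end{equation}

Suppose that $\GG$ has an $\varepsilon$-stable embedding into $\Gr(k,M)$. By Theorem \ref{Linear}, together with (\ref{dual}) in case (b), some matrix $\bm\Phi$ with $M$ rows gives an $\varepsilon$-stable embedding of $\FF$. Any two of $\X_0,\X,\X^+$ are disjoint and have the same sum. By (\ref{ratio}),
\[
\frac{J_{\bm\Phi}(\X)}{J_{\bm\Phi}(\X_0)}=\frac{\sigma(\bm\Phi\X^+,\bm\Phi\X_0)}{\sigma(\X^+,\X_0)}\cdot\frac{\sigma(\X^+,\X)}{\sigma(\bm\Phi\X^+,\bm\Phi\X)}\in[e^{-2\varepsilon},e^{2\varepsilon}]
\]
for every $\X\in\FF_0$, since the bias cancels. This contradicts Lemma \ref{Hard}.

\subsubsection{Step 3. The Choice of Dimension}

Put $c_1=1/(4C_1)$ and $M=\lfloor c_1k\varepsilon^{-2}\log L\rfloor$. If $M<2k$, the bound $M^*\ge2k$ already proves the theorem. Otherwise we use $M\le2^k\varepsilon^{-2}L^{c_1}$ and $e^{M\varepsilon^2/k}\le L^{c_1}$ in (\ref{size}), and obtain
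\[
|\GG|\le(2^k/\varepsilon)^{2C_1}L^{1/2}\le L\qquad\text{if }L\ge(2^k/\varepsilon)^{4C_1}.
\]
Hence $M^*(k,L,\varepsilon)>M$. Together with $M^*\ge2k$, this proves Theorem \ref{Main}.

It remains to justify the second comment after the theorem. The ambient dimension of $\GG$ is at least $2k$, so $\GG$ is a limit of pairwise disjoint families of the same size. Suppose that each of them had an $\varepsilon$-stable embedding into $\Gr(k,M)$ with bias in a fixed bounded interval. Along a subsequence, the images and the biases would converge. By continuity of $\sigma$, the limit would be an $\varepsilon$-stable embedding of $\GG$, which does not exist.

\subsection{Proof of Corollary \ref{Unbiased}}

Passing to the span of the family gives $M_0^*\le kL$. Proposition \ref{Gauss} with error $\varepsilon/2$ and $M\ge4k^2/\varepsilon$ gives $M_0^*\le C(k^2/\varepsilon+k\varepsilon^{-2}\log L)$.

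For a lower bound, embed $L$ mutually orthogonal subspaces with bias $0$, and let $\bm P_i$ be the orthogonal projections onto their images. For $i\ne j$, the principal angles between the images satisfy
\[
\tr(\bm P_i\bm P_j)=\sum_l\cos^2\theta_l\le-\sum_l\log\sin^2\theta_l\le2\varepsilon .
\]
Therefore $(kL)^2/M\le\|\sum_i\bm P_i\|_F^2\le kL+2\varepsilon L^2$, and
\begin{equation}\label{welch}
M_0^*\ge\tfrac13\min\{kL,\,k^2/\varepsilon\}.
\end{equation}
If $L\ge(2^k/\varepsilon)^C$, then $kL\ge k^2/\varepsilon$, and we combine (\ref{welch}) with $M_0^*\ge M^*$ and Theorem \ref{Main}. For smaller $L$ and fixed $\varepsilon$ we have $k\log L=O(k^2)$, so (\ref{welch}) alone suffices. The statement about disjoint families follows from the limiting argument above.

\subsection{Proof of Theorem \ref{Poly}}

Our hard families are modeled on the sparse configurations of Larsen and Nelson \cite{LN17}. Their encoding argument uses the linearity of inner products, which is unavailable here. We replace it by the following lemma, whose proof adapts Alon's method of taking powers of a perturbed identity matrix \cite{Alon}. Write $[q]=\{1,\dots,q\}$.

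\begin{Lemma}\label{Rank}
Let $q\ge16$ and $h\ge1$ be integers. Let $p_{t,y}$, for $t\in[h]$ and $y\in[q]$, be polynomials of degree at most $\Delta$ on $\R^m$. Let $0<\beta_0\le1\le\beta_1$ satisfy $\beta_0\beta_1\le e^{-\kappa}$, where $0<\kappa\le2\log q$. Suppose that for each word $x\in[q]^h$ there is a point $\bm w_x\in\R^m$ such that, for all $t$,
\[
1\le p_{t,x_t}(\bm w_x)\le\beta_1,\qquad|p_{t,y}(\bm w_x)|\le\beta_0\quad(y\ne x_t).
\]
Then $h\log q\le Cm\log(2+\Delta/\kappa)$.
\end{Lemma}
Proof of Lemma \ref{Rank}: See Appendix \ref{AppR}.

Put $n=\lfloor L/2\rfloor$. We may assume $n\ge16$, since otherwise (\ref{polybd}) follows from $rM\ge2$. Set
\[
s=\min\{\lfloor(100\delta)^{-2}\rfloor,\lfloor n/16\rfloor\}\ge1,\qquad q=\lfloor n/s\rfloor\ge16 .
\]
Either $s=\lfloor n/16\rfloor$, or $s\ge\frac12(100\delta)^{-2}$ and $q\ge\delta^2L$. In both cases
\begin{equation}\label{slogq}
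s\log q\ge c\min\{L,\;\delta^{-2}\log(2+\delta^2L)\}.
\end{equation}
Let $\eta=2r\delta$. If $1+\eta>2\log q$, then $r\ge(\log q)/(2\delta)$, so $rM\ge2r^2\ge s\log q$ and (\ref{polybd}) follows. Assume from now on that $1+\eta\le2\log q$.

Define $\alpha\in(0,1)$ by $(1-\alpha)^2=4-3e^{16\delta}$. Then $\alpha\le3(e^{16\delta}-1)\le60\delta$, so $s\alpha^2<1$. Take orthonormal vectors $\bm e_0$, $\bm e_{l,y}$ and $\bm e'_j$, where $l\in[s]$, $y\in[q]$ and $j\in[n]$. For a word $x=(x_{j,l})\in[q]^{n\times s}$, define the unit vectors
\[
\bm a_{l,y}=\frac{\bm e_0+\bm e_{l,y}}{\sqrt2},\qquad
\bm b_j=\frac1{\sqrt2}\Big(\bm e_0-\alpha\sum_{l=1}^s\bm e_{l,x_{j,l}}+\sqrt{1-s\alpha^2}\,\bm e'_j\Big).
\]
They span $sq+n\le L$ distinct lines. The squared sine of the angle between $\bm a_{l,y}$ and $\bm b_j$ is $\frac34e^{16\delta}$ if $y=x_{j,l}$, and $\frac34$ otherwise. Tensoring these lines with $\R^k$ gives a pairwise disjoint family $\GG_x$ of $k$-dimensional subspaces.

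Take an $\varepsilon$-stable embedding of $\GG_x$ into $\Gr(r,M)$, and let $\bm E_{l,y}$ and $\bm Y_j$ be orthonormal bases of the images. By (\ref{sigma}), (\ref{tensor}) and (\ref{emb}), we can multiply all these bases by one positive number so that
\[
D_{j,l,y}:=\det\big([\bm E_{l,y},\bm Y_j]^T[\bm E_{l,y},\bm Y_j]\big)\in
\begin{cases}[e^{7\eta},e^{9\eta}],&y=x_{j,l},\\ [e^{-\eta},e^{\eta}],&y\ne x_{j,l}.\end{cases}
\]
Let $\bm w_x$ list the entries of the rescaled bases. It has $m=(sq+n)rM\le2nrM$ coordinates. The functions $p_{(j,l),y}=(D_{j,l,y}-1)/(e^{7\eta}-1)$ are polynomials of degree at most $4r$ in these coordinates, and they do not depend on $x$. They satisfy the hypothesis of Lemma \ref{Rank} with $h=ns$ and
\[
\beta_1=\frac{e^{9\eta}-1}{e^{7\eta}-1}\le\frac97e^{2\eta},\qquad
\beta_0=\frac{e^\eta-1}{e^{7\eta}-1}=\Big(\sum_{i=0}^6e^{i\eta}\Big)^{-1}\le\frac17e^{-3\eta}.
\]
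The first inequality holds because $(1-e^{-u})/u$ decreases, and the second is the inequality of arithmetic and geometric means. Since $9/49<1/e$, we may take $\kappa=1+\eta$. Then $4r/\kappa\le4\min\{r,1/\delta\}$, and Lemma \ref{Rank} gives
\[
ns\log q\le CnrM\log(2\min\{r,1/\delta\}).
\]
With (\ref{slogq}), this proves (\ref{polybd}). If $L\ge\delta^{-3}$, then $\delta^2L\ge L^{1/3}$, and the numerator in (\ref{polybd}) is at least $c\delta^{-2}\log L$. Taking $r=k$ gives the last assertion.

\subsection{Proof of Theorem \ref{Univ}}

First let $k$ be odd. In this case we prove the claim for all $L\le\binom{k+1}2+1$. For $k\times k$ matrices $\bm B_1,\dots,\bm B_L$, let $\X_i=\{(\bm v,\bm B_i\bm v):\bm v\in\R^k\}$. By (\ref{sigma}), $\sigma(\X_i,\X_j)=|F_{ij}|$, where
\[
F_{ij}=\frac{\det(\bm B_j-\bm B_i)}{\nu_i\nu_j},\qquad\nu_i=\sqrt{\det(\bm I+\bm B_i^T\bm B_i)}.
\]
If all $\bm B_i$ are skew-symmetric, then all $F_{ij}$ vanish, because $k$ is odd. At such a point, the derivative of $F_{ij}$ in an arbitrary direction $(\dot{\bm B}_1,\dots,\dot{\bm B}_L)$ is
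\begin{equation}\label{deriv}
\tr\big(\adj(\bm B_j-\bm B_i)(\dot{\bm B}_j-\dot{\bm B}_i)\big)/(\nu_i\nu_j).
\end{equation}

We claim that the skew-symmetric matrices can be chosen so that, for each $j$, the adjugates $\adj(\bm B_j-\bm B_i)$, $i<j$, are linearly independent. Fix $j$. Since $j-1\le\binom{k+1}2$, there are vectors $\bm u_i$, $i<j$, for which the matrices $\bm u_i\bm u_i^T$ are independent. Take $\bm B_j=0$, and for $i<j$ take $\bm B_i$ skew-symmetric with kernel $\langle\bm u_i\rangle$. Its adjugate is a nonzero multiple of $\bm u_i\bm u_i^T$. Thus the condition for this $j$ fails only on a proper algebraic subset of the space of skew-symmetric tuples. Finitely many such subsets cannot cover that space, which proves the claim.

At the chosen point, we can give the numbers (\ref{deriv}) any prescribed values by setting $\dot{\bm B}_1=0$ and solving successively for $\dot{\bm B}_2,\dots,\dot{\bm B}_L$. So $F=(F_{ij})_{i<j}$ is a submersion there, and its image contains a neighborhood of $0$. In particular, it contains $(\lambda d_{ij})$ for some $\lambda>0$.

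Now let $k$ be even. Choose distinct lines $\ell_1,\dots,\ell_L$ in $\R^2$, and apply the odd case in dimension $k-1$ to the numbers $d_{ij}/\sigma(\ell_i,\ell_j)$. The orthogonal direct sums $\X_i\oplus\ell_i\subset\R^{2k}$ have the required property. Finally, taking the $d_{ij}$ to be the values of $\sigma$ on a given family shows that $M^*\le2k$.

\subsection{Proof of Theorem \ref{Free}}

For the upper bound, let $p=\lceil\sqrt{\log L}/(k\delta)\rceil$ and $r=kp$. Apply Proposition \ref{Gauss}, with error $r\delta$, to the $r$-dimensional subspaces $\X\otimes\R^p$. By (\ref{tensor}), the map $\X\mapsto\bm\Phi(\X\otimes\R^p)$ is a $k\delta$-stable embedding, with
\[
M\le C\Big(r+\frac{\log L}{r\delta^2}\Big)\le C\big(k+\delta^{-1}\sqrt{\log L}\big).
\]
Alternatively, take $r=\lceil\sqrt{2L}\rceil+1$ and apply Theorem \ref{Univ} in dimension $r$ to the numbers $\sigma(\X_i,\X_j)^{r/k}$. This gives $M=2r\le C\sqrt L$.

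For the lower bound, suppose that all families embed into $\Gr(r,M)$. Theorem \ref{Poly}, applied with $1/100$ in place of $\delta$, gives $M^2\ge2rM\ge c\log L$. It remains to show that $M\ge c\min\{\sqrt L,k\}$. We may assume $k\ge2$, and we put $n=\min\{L,\binom k2+1\}$. We use the dominant monomial argument familiar from logarithmic limit sets \cite{Bergman}.

Consider the $\binom n2$ polynomials $D_{ij}=\det([\bm Y_i,\bm Y_j]^T[\bm Y_i,\bm Y_j])$ in the $nrM$ entries of $\bm Y_1,\dots,\bm Y_n\in\R^{M\times r}$. If $nrM<\binom n2$, they are algebraically dependent, so $Q((D_{ij}))\equiv0$ for some nonzero polynomial $Q$. Choose real weights $w_{ij}$ that give distinct total weights to the monomials of $Q$. By Theorem \ref{Univ}, for each $t>0$ there are $n$ subspaces of dimension $k$ whose values of $\sigma$ are proportional to $e^{tw_{ij}k/(2r)}$. Embed them, and rescale orthonormal bases of the images by a common factor. This gives matrices $\bm Y_i$ with $|\log D_{ij}-tw_{ij}|\le2r\delta$. For large $t$, the monomial of $Q$ of largest weight exceeds in absolute value the sum of all the others, a contradiction. Hence $M^2\ge2rM\ge n-1$, which completes the proof.

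\section{Conclusion}

We studied how far the ambient dimension of $L$ subspaces can be reduced by arbitrary maps that preserve the product of principal sines up to scale. When the subspace dimension $k$ is kept, $\varepsilon\le k/100$ and $L\ge(2^k/\varepsilon)^C$, the Gaussian dimension is optimal up to a constant. The reason is that a pattern of intersections can force the map to be linear. At the other end, up to $\binom k2+1$ subspaces fit into dimension $2k$ without error. When the subspace dimension may change and the geometric mean is kept within a fixed small error, the optimal order is $\min\{\sqrt L,k+\sqrt{\log L}\}$.

Two gaps remain for $M^*$. In the range $(k/\varepsilon)^3\le L<(2^k/\varepsilon)^C$, our bounds may differ by a factor $O(\log2k)$. In the range $\binom k2+1<L<(k/\varepsilon)^3$, they may differ by more.

\appendices

\section{Proof of Proposition \ref{Gauss}}\label{AppG}

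Let $\X$ have dimension $d\le2k$. By rotation invariance and the Bartlett decomposition, as in \cite[Lemmas 6 and 7]{SZLW}, $\log J_{\bm\Phi}(\X)$ has the law of $\frac12\sum_{p=1}^d\log\chi^2_{M-p+1}$ with independent terms. The cumulant generating function of $\frac12\log\chi^2_\nu$ has second derivative $\frac14\psi'((\nu+\lambda)/2)$ at $\lambda$, where $\psi$ is the digamma function. Here $\nu\ge M/2+1$, and $\psi'(x)\le2/x$ for $x\ge1$. So this derivative is at most $4/M$ when $|\lambda|\le M/4$. On that interval, the centered cumulant generating function of $\log J_{\bm\Phi}(\X)$ is therefore at most $4k\lambda^2/M$. Taking $\lambda=\pm\varepsilon M/(24k)$ gives
\[
\mathbb P\big\{|\log J_{\bm\Phi}(\X)-\mathbb E\log J_{\bm\Phi}(\X)|>\varepsilon/3\big\}\le2e^{-\varepsilon^2M/(144k)}.
\]
Apply this to the members of $\GG$ and to the sums of disjoint pairs, which are at most $L^2$ subspaces in total. By (\ref{ratio}), the claim holds for disjoint pairs with
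\[
A=\frac12\sum_{p=1}^k\Big[\psi\Big(\frac{M-k-p+1}2\Big)-\psi\Big(\frac{M-p+1}2\Big)\Big].
\]
All these arguments of $\psi$ are at least $M/4\ge1$, so $|A|\le\frac k2\cdot\frac k2\cdot\frac8M=2k^2/M$. Almost surely $\bm\Phi$ is injective on every member of $\GG$, and then intersecting pairs have intersecting images.

\section{Proof of Lemma \ref{Pencil}}\label{AppP}

Choose a linear map $\pi:\R^M\to\R^{2k}$ such that $\dim\pi\U=\min\{\dim\U,2k\}$ whenever $\U$ is a sum of at most three values of $f$. A generic map has this property. Then $g=\pi\circ f$ takes values in $\Gr(k,2k)$ and is incidence preserving.

Choose $W\subset B$ of size $2k$ containing $R\cup\{\bm x,\bm y\}$. For each $k$-subset $S$ of $W$, let $\bm\xi_S$ be a Pl\"ucker vector of $g\langle S\rangle$. For $k$-subsets $S,T$ of $W$,
\[
\bm\xi_S\wedge\bm\xi_{W\setminus T}\ne0\quad\Longleftrightarrow\quad S=T .
\]
Hence the $\binom{2k}k$ vectors $\bm\xi_S$ are independent, and so they form a basis of $\bigwedge^k\R^{2k}$. Moreover, the coefficient of $\bm\xi_T$ in a vector $\bm\zeta$ is nonzero exactly when $\bm\zeta\wedge\bm\xi_{W\setminus T}\ne0$.

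Let $\bm\zeta$ be a Pl\"ucker vector of $g\langle R,\bm x+\bm y\rangle$. The subspace $\langle R,\bm x+\bm y\rangle$ is disjoint from $\langle W\setminus T\rangle$ exactly when $T$ is $R\cup\{\bm x\}$ or $R\cup\{\bm y\}$. Therefore
\[
\bm\zeta=a\,\bm\xi_{R\cup\{\bm x\}}+b\,\bm\xi_{R\cup\{\bm y\}},\qquad ab\ne0 .
\]
Put $\U=g\langle R,\bm x\rangle$, $\U'=g\langle R,\bm y\rangle$ and $\rho=\dist(\U,\U')$. Their Pl\"ucker vectors are independent, so $\rho\ge1$. Extending a basis of $\U\cap\U'$ suitably to bases of $\U$ and $\U'$, we can write
\[
\bm\zeta=\bm\omega\wedge\bm u_1\wedge\dots\wedge\bm u_\rho+\bm\omega\wedge\bm u'_1\wedge\dots\wedge\bm u'_\rho,
\]
where $\bm\omega$ is the exterior product of the basis of $\U\cap\U'$. Complete all these vectors to a basis of $\R^{2k}$.

Suppose that $\rho\ge2$. For any $\bm v$, the two terms of $\bm v\wedge\bm\zeta$ then involve disjoint sets of basis monomials. So $\bm v\wedge\bm\zeta=0$ forces $\bm v\in\U\cap\U'$. This is impossible, because the solutions of $\bm v\wedge\bm\zeta=0$ form a space of dimension $k$.

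Thus $\rho=1$ and $\bm\zeta=\bm\omega\wedge(\bm u_1+\bm u_1')$. The three values of $g$ therefore span a space of dimension $k+1<2k$. By the choice of $\pi$, the three values of $f$ also span a space of dimension $k+1$. The first two are distinct, so they are adjacent and their sum is that space.

\section{Proof of Lemma \ref{Johnson}}\label{AppJ}

\emph{Cliques.} A clique is a set of at least two pairwise adjacent subspaces. Call it a \emph{star} if its members share a hyperplane, and a \emph{top} if they lie in a common space of dimension one larger. Every clique is a star or a top. To see this, take two members, with intersection $\mathcal I$ and sum $\mathcal S$. A member that does not contain $\mathcal I$ meets these two in distinct hyperplanes, so it lies in $\mathcal S$. If some member $\U$ is not contained in $\mathcal S$ and some member $\U'$ does not contain $\mathcal I$, then $\U\cap\U'=\mathcal I\cap\U'$ has codimension at least two in $\U$. This contradicts adjacency.

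\emph{Isometric assignments.} For $1\le j\le k$, consider an assignment of subspaces $\U_S$ of one common dimension to the $j$-subsets of $B$. Call it \emph{isometric} if $\dist(\U_S,\U_T)=|S\setminus T|$ for all $S,T$. For this it suffices that adjacent sets have images at distance at most $1$, and disjoint sets have images at distance at least $j$. Indeed, the triangle inequality then gives $\dist(\U_S,\U_T)\le|S\setminus T|$. For the reverse inequality, choose a $j$-set $T'\supset T\setminus S$ disjoint from $S$. Then
\[
\dist(\U_S,\U_T)\ge\dist(\U_S,\U_{T'})-\dist(\U_T,\U_{T'})\ge j-|S\cap T| .
\]
In particular, the assignment in the lemma is isometric.

\emph{Descent.} Call an isometric assignment on $j$-sets \emph{centered} if, for each $(j-1)$-set $R$, the clique $\{\U_S:S\supset R\}$ is a star. Denote its common hyperplane by $\U_R$. We claim that, for $j\ge2$, the assignment $R\mapsto\U_R$ is again isometric and centered, and that $\U_S=\sum_{R\subset S}\U_R$.

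If $R,R'$ are adjacent, then $\U_R$ and $\U_{R'}$ are hyperplanes of $\U_{R\cup R'}$, so their distance is at most one. If $R,R'$ are disjoint, extend them to disjoint $j$-sets $S,S'$. Then
\[
\dim(\U_R\cap\U_{R'})\le\dim(\U_S\cap\U_{S'})=\dim\U_R-(j-1).
\]
So the new assignment is isometric. In particular, $\U_R+\U_{R'}=\U_{R\cup R'}$ for adjacent $R,R'$, which gives the sum formula. Finally, let $|Q|=j-2$. If $\{\U_R:R\supset Q\}$ were a top, then $\U_{Q\cup\{x,y\}}=\U_{Q\cup\{x,z\}}$ for distinct $x,y,z\notin Q$, contrary to isometry. So this clique is a star, and the claim is proved.

\emph{The two types.} Return to the given assignment on $k$-sets. Let $R\subset Q$ with $|R|=k-1$ and $|Q|=k+1$. The cliques $\{\U_S:S\supset R\}$ and $\{\U_S:S\subset Q\}$ share two members. If both were stars, or both were tops, their union would be a clique. It is not: for $x\in R$ and $z\notin Q$, the images of $R\cup\{z\}$ and $Q\setminus\{x\}$ are at distance two. Hence one of the two cliques is a star and not a top, and the other is a top and not a star.

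Adjacent $(k-1)$-sets lie in a common $(k+1)$-set. It follows that the cliques $\{\U_S:S\supset R\}$ are either all stars and not tops, or all tops and not stars.

In the first case, repeated descent reaches an assignment of lines to single elements, and the sum formula gives type (I). In the second case, $S\mapsto\U_S^\perp$ is isometric and centered. Descent reaches a centered assignment of subspaces of dimension $M-2k+1$ to single elements. Their common hyperplane has dimension $M-2k$ and lies in every $\U_S^\perp$. So every $\U_S$ lies in its orthogonal complement $\HH$, which has dimension $2k$. The assignment $S\mapsto\HH\ominus\U_S$ falls under the first case, and this gives type (II).

Conversely, type (I) makes the cliques $\{\U_S:S\supset R\}$ stars, and type (II) makes them tops. So the type is unique. Each type is inherited by restriction to a $2k$-subset, where uniqueness applies again.

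\section{Proof of Lemma \ref{Hard}}\label{AppH}

Let $N=8M$. For $\bm\Phi\in\R^{M\times N}$ and $a>0$, let $\Omega=\Omega(\bm\Phi,a)$ be the set of all $\bm G\in\R^{N\times k}$ with
\begin{equation}\label{Omega}
a^2\det(\bm G^T\bm G)\le\det(\bm G^T\bm\Phi^T\bm\Phi\bm G)\le a^2e^{8\varepsilon}\det(\bm G^T\bm G).
\end{equation}
The set $\Omega$ is invariant under scaling and contains all matrices of rank less than $k$. We need a small set of integer matrices that meets every complement $\Omega^c$.

\emph{One matrix.} Let $\gamma$ be the standard Gaussian measure on $\R^{N\times k}$. We show that
\begin{equation}\label{anti}
\gamma(\Omega^c)\ge q:=\tfrac1{16}\exp(-9600M\varepsilon^2/k).
\end{equation}
We may assume $\gamma(\Omega)\ge3/4$. Let $\bm P$ and $\bm P_{\bm G}$ be the orthogonal projections onto $\ker\bm\Phi$ and $\Span(\bm G)$. We have $\mathbb E\tr((\bm I-\bm P)\bm P_{\bm G})\le kM/N=k/8$ and $\mathbb E\|\bm G\|_F^2=Nk$. By Markov's inequality, the set
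\[
\Omega_0=\{\bm G\in\Omega:\ \rank\bm G=k,\ \tr(\bm P\bm P_{\bm G})\ge k/2,\ \|\bm G\|_F^2\le4Nk\}
\]
has measure at least $1/4$.

We now stretch the kernel of $\bm\Phi$. Put $\bm T_t=\bm I+(e^t-1)\bm P$, and take $t=10\varepsilon/k\le1/10$. Let $\bm G\in\Omega_0$, and let $\mu_1,\dots,\mu_k\in[0,1]$ be the eigenvalues of the compression of $\bm P$ to $\Span(\bm G)$. By convexity of the exponential,
\[
\frac{\Vol(\bm T_t\bm G)^2}{\Vol(\bm G)^2}=\prod_{i=1}^k\big(1+(e^{2t}-1)\mu_i\big)\ge e^{2t\sum_i\mu_i}\ge e^{10\varepsilon}.
\]
Since $\bm\Phi\bm T_t\bm G=\bm\Phi\bm G$, the matrix $\bm T_t\bm G$ violates the left inequality in (\ref{Omega}). Thus $\bm T_t\Omega_0\subset\Omega^c$. A change of variables gives
\[
\gamma(\bm T_{\pm t}\Omega_0)=\int_{\Omega_0}\exp\Big(\pm tk\rank\bm P-\tfrac12(e^{\pm2t}-1)\|\bm P\bm G\|_F^2\Big)\,d\gamma(\bm G).
\]
By the Cauchy--Schwarz inequality and $\cosh2t-1\le3t^2$,
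\[
\gamma(\bm T_t\Omega_0)\,\gamma(\bm T_{-t}\Omega_0)\ge\Big(\int_{\Omega_0}e^{-\frac12(\cosh2t-1)\|\bm P\bm G\|_F^2}\,d\gamma\Big)^2\ge\tfrac1{16}e^{-12Nkt^2}=q .
\]
The second factor on the left is at most one, so (\ref{anti}) follows.

\emph{Integer entries.} Let $H=\lceil16Nk/q\rceil$. Round each Gaussian entry down to a multiple of $1/H$, and clip it to $[-H,H]$. This changes its distribution function by at most $1/H$ at every point. By the Cauchy--Binet formula, the determinants in (\ref{Omega}) have degree at most two in each single entry of $\bm G$. So $\Omega^c$ meets each line parallel to a coordinate axis in at most four intervals. Replacing one entry by its rounded version therefore changes the probability of $\Omega^c$ by at most $8/H$. After all $Nk$ replacements, that probability is still at least $q/2$. Multiplying by $H$, we obtain one probability measure on integer matrices with entries bounded by $H^2$, under which every $\Omega^c$ has probability at least $q/2$.

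\emph{All matrices.} The sets $\Omega^c$ depend on $MN+1$ parameters, and they are defined by two polynomial inequalities of degree at most $4k$. By the first fact in Section II-C, their VC dimension is at most $CM^2\log(2k)$. By the second fact, some set of at most $CM^2\log(2k)\,q^{-1}\log(2/q)$ of these integer matrices meets every $\Omega^c$. Discard those of rank less than $k$, which lie in no $\Omega^c$, and let $\FF_0$ consist of the column spans of the rest. Since $2k\le M$, both $|\FF_0|$ and $H^2$ are at most $(Me^{M\varepsilon^2/k})^C$.

\section{Proof of Lemma \ref{Rank}}\label{AppR}

At most $2^hq^{h/2}$ words differ from a given word in fewer than $h/2$ positions. A greedy choice therefore gives a set $\mathcal C\subset[q]^h$ whose words pairwise differ in at least $h/2$ positions, with
\[
|\mathcal C|\ge(\sqrt q/2)^h\ge q^{h/4}.
\]
Put $\nu=\lceil2\log q/\kappa\rceil\le4\log q/\kappa$. For $x\in\mathcal C$, define
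\[
P_x=\prod_{t=1}^hp_{t,x_t}^{\,\nu}.
\]
Then $P_x(\bm w_x)\ge1$. For $x'\in\mathcal C$ with $x'\ne x$, at least $h/2$ of the numbers $|p_{t,x_t}(\bm w_{x'})|$ are at most $\beta_0$, and all are at most $\beta_1$. Hence
\[
|P_x(\bm w_{x'})|\le(\beta_0\beta_1)^{h\nu/2}\le q^{-h}.
\]
Since $|\mathcal C|\le q^h$, the matrix $(P_x(\bm w_{x'}))_{x,x'\in\mathcal C}$ is strictly diagonally dominant. So the polynomials $P_x$ are linearly independent. They have degree at most $\Delta h\nu$ in $m$ variables, and consequently
\[
q^{h/4}\le\binom{m+\Delta h\nu}m\le\big(e(1+\Delta h\nu/m)\big)^m .
\]
With $u=(h\log q)/m$, this gives
\[
u/4\le1+\log(1+4u\Delta/\kappa)\le1+\log(1+4u)+\log(1+\Delta/\kappa).
\]
Since $\log(1+4u)\le u/8+C$, we conclude that $u\le C\log(2+\Delta/\kappa)$.

\begin{thebibliography}{99}
\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
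\bibitem{BD} T. Blumensath and M. E. Davies, ``Sampling theorems for signals from the union of finite-dimensional linear subspaces,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol. 26, 1984.
\bibitem{LN16} K. G. Larsen and J. Nelson, ``The Johnson--Lindenstrauss lemma is optimal for linear dimensionality reduction,'' in \emph{Proc. ICALP}, 2016.
\bibitem{LN17} K. G. Larsen and J. Nelson, ``Optimality of the Johnson--Lindenstrauss lemma,'' in \emph{Proc. FOCS}, 2017.
\bibitem{AK} N. Alon and B. Klartag, ``Optimal compression of approximate inner products and dimension reduction,'' in \emph{Proc. FOCS}, 2017.
\bibitem{Jain} V. Jain, ``The sharp dimension bound in the Johnson--Lindenstrauss lemma,'' arXiv:2608.13782, 2026.
\bibitem{SZLW} H. Shi, H. Zhang, G. Li, and X. Wang, ``Stable embedding of Grassmann manifold via Gaussian random matrices,'' arXiv:1312.3263, 2013.
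\bibitem{MB} J. Miao and A. Ben-Israel, ``On principal angles between subspaces in $\mathbb R^n$,'' \emph{Linear Algebra Appl.}, vol. 171, 1992.
\bibitem{HM} B. M. Hochwald and T. L. Marzetta, ``Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{HQC} J. Huang, Q. Qiu, and R. Calderbank, ``The role of principal angles in subspace classification,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
\bibitem{Magen} A. Magen, ``Dimensionality reductions in $\ell_2$ that preserve volumes and distance to affine spaces,'' \emph{Discrete Comput. Geom.}, vol. 38, 2007.
\bibitem{MZ} A. Magen and A. Zouzias, ``Near optimal dimensionality reductions that preserve volumes,'' in \emph{Proc. APPROX--RANDOM}, 2008.
\bibitem{LLG} G. Li, Q. Liu, and Y. Gu, ``Rigorous restricted isometry property of low-dimensional subspaces,'' arXiv:1801.10058, 2018.
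\bibitem{JLG} Y. Jiao, G. Li, and Y. Gu, ``Compressed subspace learning based on canonical angle preserving property,'' arXiv:1907.06166, 2019.
\bibitem{Chow} W.-L. Chow, ``On the geometry of algebraic homogeneous spaces,'' \emph{Ann. of Math.}, vol. 50, 1949.
\bibitem{BH} A. Blunck and H. Havlicek, ``On bijections that preserve complementarity of subspaces,'' \emph{Discrete Math.}, vol. 301, 2005.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol. 18, 1995.
\bibitem{HW} D. Haussler and E. Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol. 2, 1987.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, 1989.
\bibitem{Lovasz} L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}. Academic Press, 1977.
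\bibitem{Pankov} M. Pankov, ``Isometric embeddings of Johnson graphs in Grassmann graphs,'' \emph{J. Algebraic Combin.}, vol. 33, 2011.
\bibitem{RG} J. Richter-Gebert, \emph{Perspectives on Projective Geometry}. Springer, 2011.
\bibitem{Alon} N. Alon, ``Problems and results in extremal combinatorics I,'' \emph{Discrete Math.}, vol. 273, 2003.
\bibitem{Bergman} G. M. Bergman, ``The logarithmic limit-set of an algebraic variety,'' \emph{Trans. Amer. Math. Soc.}, vol. 157, 1971.
\end{thebibliography}
\end{document}
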